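# Conditional quantile estimation under LTRC model with unlabelled functional regressors: Woodroofe's condition at a single curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a lifetime $Y$ with a functional regressor $X$, subject to left truncation and right censoring (LTRC) independent of $(X,Y)$. The usual convergence rates require a support condition, or Woodroofe's integrability condition, at every curve of interest. We show that a second sample, consisting only of regressors from the untruncated population, reduces this requirement to one unknown curve. Assume Hölder and small ball conditions, that the second sample is at least as large as the first, and that the quantiles lie in the observable range, where the density is bounded below. Then the conditional quantiles can be estimated uniformly at the complete-data rate, even under a fixed truncation threshold inside the support. We also describe the identified set, determine the minimax rates in both sample sizes over three classes of laws, and give a necessary and sufficient condition for local root-$n$ estimability of the marginal distribution.

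**Key Words:** Conditional quantile, Functional variable, Identifiability, LTRC model, Minimax rate, Unlabelled data.

**Mathematical Subject Classification:** 62N02, 62G08, 62C20.

## 1. Introduction

Conditional quantiles are used to build reference curves and prediction bounds. When the regressor is a curve, the accuracy of their nonparametric estimation is governed by small ball probabilities. We refer to Ferraty and Vieu (2006), and to Mas (2012) and Meister (2016) for lower bounds in regression.

For incomplete responses, Horrigue and Ould Saïd (2011) treated right censoring and Helal and Ould Saïd (2016) left truncation. Chemerik and Guessoum (2025) considered the two together and stated a uniform rate of the same order as for complete data. For identifiability, they assume that the distribution function $L$ of the truncation variable becomes positive strictly before the lifetime distribution $F$ does.

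Conditions of this kind go back to Woodroofe (1985), whose root-$n$ theory requires $\int dF/L<\infty$; see also Zhou and Yip (1999) and Stute and Wang (2008). They persist as positivity assumptions in recent work with covariates, such as Wang et al. (2024). Yet they fail in the application of Chemerik and Guessoum (2025). There, a daily electricity peak is kept only if it exceeds a fixed threshold, which removes about a third of the days. Such a sample contains no nonparametric information on the mass lost at a given temperature curve, so it does not identify the conditional quantiles.

The same application suggests a remedy. The temperature curves come from a weather institute and exist whether or not the consumption was recorded. We therefore ask what can be recovered when an LTRC sample of size $n$ is accompanied by $m$ unlabelled regressors from the untruncated population. The two samples are not linked, and the number of lost units is unknown. With truncation and censoring independent of $(X,Y)$, and on the range of lifetimes that can be observed, we obtain four results.

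1. The unidentified function of $x$ is reduced to one number (Theorem 4.1).
2. Under regularity conditions like those of Chemerik and Guessoum (2025), and for $m\ge n$, their rate is attained as soon as Woodroofe's condition holds at one unknown curve. The estimator needs no choice of bandwidth (Theorem 4.2).
3. We determine the minimax rates up to constants when a lower-tail bound holds at one curve, on a ball, or everywhere. No parametric form is imposed on the truncation law, the tail bound or the small ball function (Theorem 4.3).
4. Put $V(x)=\int dF(u|x)/L(u)$, so that Woodroofe's condition reads $\mathbb EV(X)<\infty$. For $m\ge n$, the exact condition for local root-$n$ estimability of $F$ becomes $\mathbb P(V(X)<\infty)>0$ (Theorem 4.4).

Several ingredients come from other fields. Comparing selected units with a population sample is the principle of contaminated case-control studies (Lancaster and Imbens, 1996) and of learning from positive and unlabelled data (Elkan and Noto, 2008). Yashin et al. (1999) read relative survival from the covariates of survivors. Fixing the remaining constant through the best observed subpopulation is the irreducibility idea of Blanchard et al. (2010), a relative of identification at infinity (Heckman, 1990).

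The closest quantitative results that we know are those of Scott (2015) and of Reeve and Kabán (2019), who obtain rates for binary labels, the latter nearly minimax in metric spaces. Estimating the mass below a fixed threshold is a problem of their type. Under a general truncation law there may be no fully observed subpopulation, and its losses must be reconstructed from small, censored risk sets. Our results give the exact order of the cost of this reconstruction.

Section 2 presents the model and Section 3 the estimators. Section 4 contains the assumptions and the main results, which are illustrated in Section 5 and proved in Section 6. Section 7 concludes, and the appendix collects four lemmas.

## 2. LTRC model with unlabelled regressors

Let $(\Im,d)$ be a separable semi-metric space, where $d$ satisfies the triangle inequality, and let $B(x,h)$ denote a closed ball. The regressor $X$ has law $\mu$. The lifetime $Y$, the truncation time $T$ and the censoring time $C$ are nonnegative, and $(T,C)$ is independent of $(X,Y)$. Put
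$$Z=\min(Y,C),\qquad \delta=\mathbf 1_{\{Y\le C\}},\qquad \theta=\mathbb P(Z\ge T),\qquad a_L=\inf\{u:L(u)>0\}.$$
We observe two independent i.i.d. samples:

- $(X_i,Z_i,T_i,\delta_i)$, $1\le i\le n$, drawn from $\mathbf P=\mathbb P(\,\cdot\,|Z\ge T)$;
- $X'_1,\dots,X'_m$, drawn from $\mu$.

Throughout, $k=\min(n,m)$.

Write $S(y|x)=1-F(y|x)$, $S=1-F$ and $Q_p(x)=\inf\{y:F(y|x)\ge p\}$, where $0<p<1$. For a Borel set $B$ with $\mu(B)>0$, let $F_B$ be the distribution function of $Y$ given $X\in B$, and put $S_B=1-F_B$ and $\Lambda_B=-\log S_B$. By independence,
$$q_B(y):=\frac{\mathbf P(X\in B,\ T<y\le Z)}{\mu(B)}=W(y)S_B(y),\qquad W(y):=\frac{\mathbb P(T<y\le C)}{\theta}.\tag{1}$$
The two samples estimate $q_B$ directly. Since $W$ does not depend on $B$, it can be learned in one part of $\Im$ and used in any other.

With the convention $1/0=\infty$, define
$$V(x)=\int\frac{dF(u|x)}{L(u)},\qquad \pi(x)=F(a_L|x),\qquad \pi_*=\operatorname*{ess\,inf}_{\mu}\pi .$$
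Thus $\pi(x)$ is the probability of a lifetime that is too short ever to be observed.

## 3. Distribution and quantile estimators

Fix a compact set $\Omega\subset\Im$, an interval $[a,b]$ with $0<a<b$, and $\alpha\in(0,1)$.

**Bounds for $q_B$.** Let $n_B$ and $m_B$ be the numbers of $X_i$ and of $X'_i$ in $B$, and let
$$R_B(y)=\#\{i:X_i\in B,\ T_i<y\le Z_i\}.$$
For $t\ge1$, put
$$q^-_{B,t}(y)=\frac mn\,\frac{(R_B(y)-4\sqrt{n_Bt}-t)_+}{(\sqrt{m_B}+\sqrt t)^2},\qquad q^+_{B,t}(y)=\frac mn\,\frac{R_B(y)+4\sqrt{n_Bt}+t}{(\sqrt{m_B}-\sqrt t)_+^2}.$$

**Estimation of $W$.** For $s>0$, define
$$\widehat\Lambda_{B,s,t}(y)=\sum_{i:\,X_i\in B,\ Z_i\le y}\frac{\delta_i}{R_B(Z_i)+s}-\frac ts .$$
This is a Nelson–Aalen sum with inflated risk sets. The inflation is the device used by Neu (2015) for importance weights. It makes $\widehat\Lambda_{B,s,t}$ a lower confidence bound for $\Lambda_B$, however severe the truncation is on $B$.

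A *dictionary* is a countable set $\mathcal D$ of triples $(B,s,t)$ with $\sum_{\mathcal D}e^{-t}\le\alpha/16$. In view of (1), we set
$$\widehat W(y)=\sup_{(B,s,t)\in\mathcal D}\ q^-_{B,t}(y)\exp\widehat\Lambda_{B,s,t}(y).$$

**Localization.** Let $N(h)$ be the largest number of points of $\Omega$ at mutual distances greater than $h$. Put $\ell(h)=1+\log N(h)$ and $h_j=2^{-j}$. For each $j\ge0$, fix $N(h_j)$ such points. The balls of radius $h_j$ around them cover $\Omega$, and we call them the balls of level $j$. Let $B_j(x)$ be the first of them containing $x$.

Let $\mathcal J$ be a finite set of levels such that, for $j\in\mathcal J$, all balls of level $j$ occur in $\mathcal D$ with a common value $t=t_j$. For given $(x,y)$, let
$$I_j=\big[q^-_{B_j(x),t_j}(y),\ q^+_{B_j(x),t_j}(y)\big].$$
In the manner of Goldenshluger and Lepski (2011), choose $\hat\jmath\in\mathcal J$ to minimize
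$$|I_j|+\max_{l\in\mathcal J,\ l\ge j}\operatorname{dist}(I_j,I_l),\tag{2}$$
where $|I_j|$ is the length and dist is the gap between the intervals. Let $\widehat q(y|x)$ be the left endpoint of $I_{\hat\jmath}$. Our estimators are
$$\widehat F(y|x)=\Big(1-\frac{\widehat q(y|x)}{\widehat W(y)}\Big)_+,\qquad \widehat F(y)=\Big(1-\frac{R_\Im(y)}{n\widehat W(y)}\Big)_+,$$
$$\widehat Q_p(x)=\inf\{y\in[a,b]:\widehat F(y|x)\ge p\}.$$
We take $\widehat F=0$ when $\widehat W=0$, and $\inf\emptyset=b$.

**The default dictionary.** Let $B^1,B^2,\dots$ enumerate the finite unions of balls with rational radii and centres in a countable dense set. Take $\mathcal J=\{0,\dots,n\}$. For every $i\in\mathbb Z$, include with $s=2^i\sqrt n$:

- each ball of level $j\le n$, with $t=\log\{128\,N(h_j)(j+1)^2(|i|+1)^2/\alpha\}$;
- each set $B^l$, with $t=\log\{128\,l^2(|i|+1)^2/\alpha\}$.

The value $t_j$ is the one for $i=0$. This choice uses no knowledge of the distributions.

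## 4. Assumptions and main results

Below, $c_0,c_1,c_2,\tau,M$ are positive constants and $c$ is a generic one. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

**A1.** The pair $(T,C)$ is independent of $(X,Y)$. Each $F(\cdot|x)$ is continuous, with $S(b|x)\ge\tau$. Moreover $\mathbb P(T<a)\ge c_0$, and
$$\mathbb P(T<u,\ C\ge b)\ge c_0\,\mathbb P(T<u)\qquad\text{for } u\le b.$$

**A2.** For a nondecreasing function $\phi:(0,1]\to(0,1]$,
$$c_1\phi(h)\le\mu(B(x,h))\le c_2\phi(h),\qquad x\in\Omega,\ 0<h\le1.$$

**A3.**

- (i) For some $\beta\in(0,1]$, we have $\sup_y|F(y|x)-F(y|x')|\le M\,d(x,x')^\beta$ whenever $x$ and $x'$ are within distance $1$ of $\Omega$.
- (ii) For $x\in\Omega$, we have $Q_p(x)\in[a,b]$, and $F(y'|x)-F(y|x)\ge\tau(y'-y)$ for $a\le y\le y'\le b$.

**Comments on the assumptions.** A2 and A3 are the usual small ball and regularity conditions. The last inequality of A1 holds, for a suitable $c_0$, if $C$ is independent of $T$ and $\mathbb P(C\ge b)>0$. It also holds if $C-T$ is independent of $T$ and exceeds $b$ with positive probability. Nothing is assumed about $L$ near the lower end of the support of $Y$.

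**Theorem 4.1.** *Consider the models satisfying A1, with any constants.*

*(i) The laws of the two samples determine $S(y|x)/(1-\pi_*)$, for $y\in[a,b]$ and $\mu$-almost every $x$. In particular, $F(y|x)$ is identified on $[a,b]$ among the models with $\pi_*=0$.*

*(ii) If $a_L>0$ and $0<c\le1/(1-\pi_*)$, there is a model with the same laws for both samples whose conditional survival function on $[a,b]$ is $cS(y|x)$.*

*(iii) If $a_L>0$ and $v\ge0$ is bounded and measurable, there is a model with the same law for the LTRC sample whose conditional survival function on $[a,b]$ is $S(y|x)/(1+v(x))$.*

The accuracy of our estimators depends on the best triple in the dictionary, through
$$\Delta=\inf_{(B,s,t)\in\mathcal D,\ \mu(B)>0}\left\{\int\min\Big(1,\frac{s}{n\mu(B)L}\Big)dF_B+\frac ts+\sqrt{\frac{t}{k\mu(B)}}\right\}.\tag{3}$$

**Proposition 4.1.** *Under A1, there is an event of probability at least $1-\alpha$ on which*
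$$\sup_{a\le y\le b}|\widehat F(y)-F(y)|\le c\Delta .$$
*If A2 and A3(i) also hold, then on the same event*
$$\sup_{x\in\Omega}\sup_{a\le y\le b}|\widehat F(y|x)-F(y|x)|\le c\Delta+c\min_{j\in\mathcal J}\Big\{h_j^\beta+\sqrt{\frac{t_j}{k\phi(h_j)}}\Big\}.$$
*Under A3(ii) in addition, the last bound applies to $\sup_\Omega|\widehat Q_p-Q_p|$. The constant $c$ depends only on the constants in the assumptions.*

**Theorem 4.2.** *Assume A1, A2, A3(i) and $m\ge n$. Use the default dictionary with $\alpha=n^{-2}$, and let $h=h(n)$ be any sequence in $(0,1]$.*

*(i) If A3(ii) holds and $V(x_0)<\infty$ for at least one $x_0\in\Omega$, then*
$$\sup_{x\in\Omega}|\widehat Q_p(x)-Q_p(x)|=O(h^\beta)+O\Big(\sqrt{\frac{\log n}{n\phi(h)}}\Big)\quad\text{a.s. as } n\to\infty.$$

*(ii) Suppose that $T$ is a positive constant and $\Im=\Omega$. Put $p_*=p+(1-p)\pi_*$, and assume A3(ii) at the order $p_*$. Then, with no condition on $V$, the same bound holds for $\sup_\Omega|\widehat Q_p-Q_{p_*}|$.*

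We turn to optimality. Fix a law of $(T,C)$ as in A1 with $L(0)=0$, a continuous distribution function $F_0$ with $F_0(0)=0$, and a radius $0<r<\operatorname{diam}(\Omega)/2$. Call $x$ an *anchor* if
$$F(u|x)\le F_0(u)\qquad\text{for all } u\le a.$$
Among the laws of $(X,Y)$ satisfying A1–A3, define three nested classes:

- $\mathcal P_1$: some point of $\Omega$ is an anchor;
- $\mathcal P_2$: for some $x_0\in\Omega$, all points of $B(x_0,r)$ are anchors;
- $\mathcal P_3$: all points of $\Im$ are anchors.

To exclude degenerate classes, suppose that $4\tau\le\min\{1-p,\,1/(b-a)\}$, and that some law $\mu_0$ satisfies A2 with the constants $2c_1$ and $c_2/2$. Define
$$\omega(z)=\inf_{w>0}\Big\{\int\min\Big(1,\frac wL\Big)dF_0+\frac1{zw}\Big\},$$
$$\rho(z)=\inf_{0<h\le1}\Big\{h^\beta+\sqrt{\frac{\ell(h)}{z\phi(h)}}\Big\},\qquad \sigma(z)=\inf_{0<h\le1}\Big\{h^\beta+\omega\Big(\frac{z\phi(h)}{\ell(h)}\Big)\Big\}.$$

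Fix $\alpha\in(0,1/4]$. The *minimax risk* over a class is the infimum of those $\varepsilon$ for which some estimator has loss at most $\varepsilon$ with probability at least $1-\alpha$ under every law of the class. The estimator may depend on the class and on the law of $(T,C)$.

**Theorem 4.3.** *In this setting, the minimax risks have the following orders, with constants independent of $n,m\ge1$.*

| Class | Loss $\sup_\Omega\lvert\widehat Q_p-Q_p\rvert$ | Loss $\sup_{[a,b]}\lvert\widehat F-F\rvert$ |
|---|---|---|
| $\mathcal P_1$ | $\sigma(n)+\rho(m)$ | $\sigma(n)+\rho(m)$ |
| $\mathcal P_2$ | $\omega(n)+\rho(k)$ | $\omega(n)+m^{-1/2}$ |
| $\mathcal P_3$ | $\min\{\sigma(n),\ \omega(n)+\rho(k)\}$ | $\omega(n)$ |

*For $n\ge16$, the default estimators attain the first two rows within a factor of order $\sqrt{\log\log n}$.*

**Remark 4.1.** The proof also shows that $\rho(n)$ is the minimax rate for conditional quantiles from complete data. If $\int dF_0/L<\infty$, then $\omega(n)\asymp n^{-1/2}$ and $\sigma(n)\asymp\rho(n)$. In that case, for $m\ge n$, one unlocated anchor gives exactly the complete-data order. For bounded $m$, the risks in the first two rows do not tend to zero.

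The last result needs neither smoothness nor small ball conditions.

**Theorem 4.4.** *Fix a model satisfying A1, and compute $V$ under it. Let $\mathcal U$ be the class of laws of $(X,Y)$ whose density with respect to the given one lies in $[1/2,2]$. Consider the minimax risk over $\mathcal U$ for the loss $\sup_{[a,b]}|\widehat F-F|$.*

*(i) Without unlabelled data, it is $O(n^{-1/2})$ if and only if $\mathbb EV(X)<\infty$.*

*(ii) With $m\ge n$, it is $O(n^{-1/2})$ if and only if $\mathbb P(V(X)<\infty)>0$.*

Part (i) is the classical condition, included for comparison.

**Remark 4.2.** The independence of $(T,C)$ from $X$ also underlies formula (6) of Chemerik and Guessoum (2025), and it cannot simply be dropped. Suppose $a_L>0$, and take any measurable $c(x)\in[1/2,1]$. Move a fraction $1-c(x)$ of the lifetimes below $a_L$. Independently, with probability $1-1/(2c(x))$, replace $(T,C)$ by a pair with $T>C$. Both samples keep their laws, while $S(y|x)$ is multiplied by $c(x)$.

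## 5. Examples

**Fixed threshold.** Let $T=t_0<a$, as in the electricity application. Then $V(x_0)<\infty$ means that the response almost surely exceeds $t_0$ at the curve $x_0$. If such a curve exists in $\Omega$, Theorem 4.2(i) applies.

Theorem 4.2(ii) describes what happens otherwise. The $p$-quantile of $Y$ given $X=x$ and $Y\ge t_0$ has true order $p+(1-p)\pi(x)$, which varies with $x$. The limit of $\widehat Q_p$ has the constant order $p+(1-p)\pi_*$. It is therefore still a reference curve, with conditional coverage at least $p$.

**Polynomial tails.** Let $\phi(h)=h^D$ and $N(h)\asymp h^{-D}$. Suppose that $F_0(u)\asymp u$ and $L(u)\asymp u^\gamma$ near $0$, with $\gamma>1$, so that $\int dF_0/L=\infty$. Then $\omega(n)\asymp n^{-1/(1+\gamma)}$. Over $\mathcal P_3$, passing from bounded $m$ to $m\ge n$ changes the rate for the quantiles from
$$\Big(\frac{\log n}n\Big)^{\frac1{1+\gamma+D/\beta}}\qquad\text{to}\qquad\Big(\frac{\log n}n\Big)^{\frac1{2+D/\beta}}+n^{-\frac1{1+\gamma}} .$$
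The complete-data rate is recovered exactly when $\gamma\le1+D/\beta$.

**Brownian regressors.** Let $X$ be Brownian motion in $L^2[0,1]$, and let $\Omega$ be the unit ball of its Cameron–Martin space $H$. Put $\phi(h)=\mu(B(0,h))$. The classical bounds
$$e^{-\|x\|_H^2/2}\phi(h)\le\mu(B(x,h))\le\phi(h)$$
give A2, and $-\log\phi(h)\asymp h^{-2}$. Let $\log Y=\int_0^1X^2+\xi$, with independent Gaussian noise $\xi$. This uses the regression functional simulated by Chemerik and Guessoum (2025). Take $T=t_0\in(0,a)$, $\mathbb P(C\ge b)>0$ and $m\ge n$, and suppose that the quantiles lie in $[a,b]$.

Here $V\equiv\infty$. However, the ball $B$ of radius $1$ around the curve $u\mapsto vu$ has $\mu(B)\gtrsim e^{-v^2/2}$ and, for large $v$, $F_B(t_0)\le e^{-cv^4}$. Take $v$ to be a large multiple of $(\log n)^{1/4}$, and include this ball in the dictionary with $s=\sqrt n$ and bounded $t$. Then $\Delta\le n^{-1/2+o(1)}$. Proposition 4.1 gives this rate for $F$, and the rate $(\log n)^{-1/2}$ for the conditional quantiles.

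## 6. Proofs of the main results

Under A1 we have $\theta\ge c_0^2\tau$, and therefore
$$c_0^2\le W(y)\le(c_0^2\tau)^{-1},\qquad a\le y\le b.\tag{4}$$
We also use an elementary comparison. If $g:[0,\infty)\to[0,1]$ is nonincreasing and $F_1,F_2$ are continuous distribution functions on $[0,\infty)$, then
$$\int g\,dF_1\le\int g\,dF_2+\sup_{u:\,g(u)>0}\big(F_1(u)-F_2(u)\big)_+ .\tag{5}$$
This follows by integrating over the level sets of $g$, which are initial intervals.

**Proof of Theorem 4.1.** The two laws determine every $q_B$. By (1), they determine $W(y)S(y|x)$ as a Radon–Nikodym derivative. They also determine
$$\Lambda_B(y)-\Lambda_B(a_L)=\int_0^y\frac{\mathbf P(X\in B,\ Z\in du,\ \delta=1)}{\mathbf P(X\in B,\ T<u\le Z)} .$$
Hence they determine $q_B(y)e^{\Lambda_B(y)-\Lambda_B(a_L)}=W(y)S_B(a_L)$. The supremum of this quantity over $B$ is $W(y)(1-\pi_*)$, which proves (i).

Let $P$ be the law of $(X,Y)$ and $\nu$ the uniform law on $[0,a_L]$. For (ii), replace $P$ by
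$$c\,\mathbf 1_{\{y>a_L\}}P(dx,dy)+\{1-c(1-\pi(x))\}\,\mu(dx)\nu(dy).$$
Its first marginal is $\mu$, and its observable part is proportional to that of $P$. For (iii), normalize $P(dx,dy)+v(x)\mu(dx)\nu(dy)$. ∎

**Proof of Proposition 4.1.** Triples with $\mu(B)=0$ almost surely contribute $0$ to $\widehat W$. The conclusions of Lemmas 8.1 and 8.2 hold for all other triples outside an event of probability at most $12\sum e^{-t}\le3\alpha/4$.

Put $t_*=\log(16/\alpha)$. By (9) in the appendix, outside a further event of probability $\alpha/4$,
$$\sup_y|R_\Im(y)/n-W(y)S(y)|\le\sqrt{2t_*/n}\le\sqrt2\,\Delta,$$
because every triple has $t\ge t_*$. We work on the remaining event.

For every triple and every $y\in[a,b]$,
$$q^-_{B,t}\,e^{\widehat\Lambda_{B,s,t}}\le q_B\,e^{\Lambda_B}=W .$$
By the two lemmas and $q_B\ge c_0^2\tau$, the left side is also at least $W(1-c\Delta')$, where $\Delta'$ is the expression in braces in (3). Hence
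$$(1-c\Delta)W\le\widehat W\le W\quad\text{on }[a,b].\tag{6}$$
We may assume $c\Delta\le1/2$, since the errors of the distribution estimators never exceed $1$. The first assertion now follows from (4) and (6).

Fix $x\in\Omega$ and $y\in[a,b]$. Put $q=W(y)S(y|x)$ and $d_j=W(y)M(2h_j)^\beta$. Each $I_j$ contains $q_{B_j(x)}(y)$, which is within $d_j$ of $q$ by A3(i). The criterion (2) at $j$ is therefore at most $|I_j|+2d_j$. For any $j\in\mathcal J$ with $\hat\jmath\le j$,
$$|\widehat q-q|\le|I_{\hat\jmath}|+\operatorname{dist}(I_{\hat\jmath},I_j)+|I_j|+d_j\le2|I_j|+3d_j .$$
If instead $\hat\jmath>j$, then $|\widehat q-q|\le|I_{\hat\jmath}|+d_{\hat\jmath}\le|I_j|+3d_j$.

By Lemma 8.1 and A2, $|I_j|\lesssim\{t_j/(k\phi(h_j))\}^{1/2}$ whenever the right side is below a small constant. In the opposite case the asserted bound for this $j$ is trivial. Together with (4) and (6), this proves the second assertion.

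Finally, under A3(ii), a uniform error $\varepsilon$ for $F(\cdot|x)$ on $[a,b]$ implies $|\widehat Q_p(x)-Q_p(x)|\le\varepsilon/\tau$. ∎

**Proof of Theorem 4.2.** (i) We may suppose that $h\le1/2$ and $n\phi(h)\ge\log n$, since otherwise the bound is trivial. We may also suppose that $h\ge n^{-1/\beta}$, since increasing $h$ to this value adds at most $1/n$ to the bound.

Choose $j$ with $2h\le h_j<4h$. The balls of radius $h$ around the centres of level $j$ are disjoint, so $N(h_j)\le1/(c_1\phi(h))\lesssim n$. Take $B=B_j(x_0)$, and the default value of $s$ nearest to $\{n\phi(h)\log n\}^{1/2}$. Its weight $t$ and the weight $t_j$ are both $O(\log n)$. By (5) and A3(i),
$$\int\min\Big(1,\frac s{n\mu(B)L}\Big)dF_B\le\frac{s\,V(x_0)}{c_1n\phi(h)}+M(8h)^\beta .$$
Proposition 4.1 and the Borel–Cantelli lemma give the result.

(ii) The function $\pi$ is continuous, and $\mu$ has full support in the compact set $\Omega$. Thus $\pi(x_0)=\pi_*=\min\pi$ for some $x_0$. Consider the model built in the proof of Theorem 4.1(ii), with $c=1/(1-\pi_*)$. It gives the data the same law and satisfies A3(i) with the constant $cM$. In that model $V(x_0)=1$, and the $p$-quantile is $Q_{p_*}$. Apply (i) to it. ∎

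**Proof of Theorem 4.3.** The function $\omega$ is nonincreasing and satisfies
$$\min(1,z^{-1/2})\le\omega(z)\le1,\qquad \omega(z/\lambda)\le\sqrt\lambda\,\omega(z)\quad(\lambda\ge1).\tag{7}$$
The lower bound uses $L\le1$, and the last inequality follows on replacing $w$ by $\sqrt\lambda\,w$. In particular $\rho(n)+\omega(n)\lesssim\sigma(n)$, and all the rates are bounded.

*Upper bounds.* Let $B$ be a ball of level $j$ that contains an anchor. Put $z_j=n\phi(h_j)/\ell(h_j)$, and choose $w$ attaining $\omega(z_j)$ within a factor $2$. Take $s=wn\phi(h_j)$ and $t\asymp\ell(h_j)$. Apply (5) to $\min(1,w/L)\mathbf 1_{[0,a]}$, and use $L\ge c_0$ beyond $a$. This gives
$$\int\min\Big(1,\frac s{n\mu(B)L}\Big)dF_B+\frac ts\ \lesssim\ h_j^\beta+\omega(z_j).\tag{8}$$
The term $h_j^\beta$ is absent if all points of $B$ are anchors.

The stochastic terms in $\rho$ and $\sigma$ are nonincreasing in $h$, so a bandwidth can be rounded up to a dyadic value at a constant cost. In the dictionaries below we include all balls of the chosen levels, with $s$ as above and $t=\log(32N(h_j)/\alpha)$.

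For $\mathcal P_1$, take one level, corresponding to the larger of two nearly optimal bandwidths for $\sigma(n)$ and $\rho(k)$. Proposition 4.1 and (8) bound both losses by a multiple of $\sigma(n)+\rho(k)\asymp\sigma(n)+\rho(m)$.

For $\mathcal P_2$, take a nearly optimal level for $\rho(k)$, and a fixed level with $2h_j\le r$. Some ball of the fixed level consists of anchors. Hence $\Delta\lesssim\omega(n)+k^{-1/2}$, which gives the second row.

For $\mathcal P_3$, the bound for $\mathcal P_2$ remains available. Alternatively, estimate $S(y|x)$ by $\min\{1,\exp(-\widehat\Lambda_{B_j(x),s,t}(y))\}$, at a nearly optimal level for $\sigma(n)$. Lemma 8.2 and (8) give an error of order $\sigma(n)$. The same estimator with $B=\Im$ gives $\omega(n)$ for the marginal law.

For the default dictionary, it suffices to consider $h_j\ge n^{-1/\beta}$ and $1\le s\le n$. Smaller bandwidths gain at most $1/n$, and other values of $s$ give only a trivial bound. The default weights in this range are $O(\ell(h_j)\log\log n)$, and every $s$ is available within a factor $2$. The claim follows from (7).

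*Lower bounds: construction.* Let $F_*$ equal $(p/2)F_0$ on $[0,a]$, be linear on $[a,b]$ with $F_*(b)=(1+p)/2$, and be any continuous distribution function beyond $b$. The law $P_0=\mu_0\otimes F_*$ belongs to $\mathcal P_3$. Fix $a'>a$ with $F_*(a')<p$.

Choose $x',x''\in\Omega$ with $d_0=d(x',x'')>2r$, and fix $0<h_0<\min(1,\,d_0/3,\,d_0/2-r)$. Let $\mathsf r$ be one of the target rates in the table below. Put $h^\beta=c\,\mathsf r$, with $c$ so small that $h\le h_0$ and $h^\beta\le\mathsf r/2$. By the definitions of $\sigma$ and $\rho$,
$$\mathsf r\le\sigma(n)\ \Rightarrow\ \omega\Big(\frac{n\phi(h)}{\ell(h)}\Big)\ge\frac{\mathsf r}2,\qquad \mathsf r\le\rho(z)\ \Rightarrow\ \sqrt{\frac{\ell(h)}{z\phi(h)}}\ge\frac{\mathsf r}2 .$$

Take $N(h)$ points $x_j\in\Omega$ at mutual distances greater than $h$, and set
$$\psi_j(x)=(1-2d(x,x_j)/h)_+ .$$
The sets $\{\psi_j>0\}$ are disjoint and have $\mu_0$-measure at most $c_2\phi(h)$.

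Put $\varepsilon=\kappa^2\mathsf r$, where $\kappa$ is a small constant. Let $\nu$ be uniform on $[0,\eta]$, where $\eta<a$ will tend to zero. For functions $u,v\ge0$ on $\Im$ with $u+v\le1$, consider the law proportional to
$$\mu_0(dx)\,\big[\{1+u(x)g(y)\}F_*(dy)+\varepsilon v(x)\nu(dy)\big].$$
We use the following choices.

| Row | $u$ | $v$ | Class | Target $\mathsf r$ | Loss |
|---|---|---|---|---|---|
| (a) | $1$ | $0$ | $\mathcal P_3$ | $\omega(n)$ | both |
| (b) | $\psi_j$ | $0$ | $\mathcal P_3$ | $\min\{\sigma(n),\rho(m)\}$ | quantile |
| (c) | $0$ | $\psi_j$ | $\mathcal P_2$ | $\rho(m)$ | quantile |
| (d) | $\psi_j$ | $1-\psi_j$ | $\mathcal P_1$ | $\sigma(n)$ | both |
| (e) | $0$ | $1-\psi_j$ | $\mathcal P_1$ | $\rho(m)$ | marginal |
| (f) | $0$ | $(1-2d(\cdot,x'')/h_0)_+$ | $\mathcal P_2$ | $m^{-1/2}$ | marginal |

The function $g$ comes from Lemma 8.3, with $z=n$ in row (a) and $z=n\phi(h)/\ell(h)$ in rows (b) and (d). It is not needed in the other rows. In row (c) we keep only the indices with $d(x_j,x')\ge d_0/2$. After exchanging $x'$ and $x''$ if necessary, at least half of the indices remain.

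*Membership in the classes.* The regressor law is proportional to $\{1+\varepsilon(u+v)\}\mu_0$, so A2 holds. The conditional distribution function is
$$F(y|x)=\frac{F_*(y)+u(x)\int_0^yg\,dF_*+\varepsilon v(x)\nu([0,y])}{1+\varepsilon(u(x)+v(x))}.$$
Its partial derivatives in $u$ and $v$ are at most $\varepsilon$ in absolute value. Its Hölder constant is thus at most $4\varepsilon/h^\beta$, which is at most $M$ for small $\kappa$. The slope on $[a,b]$ and the survival probability at $b$ are at least those of $F_*$ divided by $1+\varepsilon$. The $p$-quantile stays in $[a',b]$. Hence A1–A3 hold.

Wherever $v(x)=0$, we have $F(\cdot|x)\le2F_*\le F_0$ on $[0,a]$, so $x$ is an anchor. This applies everywhere in rows (a) and (b), on $B(x',r)$ in rows (c) and (f), and at $x_j$ in rows (d) and (e).

*Separation.* For $y\ge a'$,
$$S(y|x)=\frac{1-F_*(y)}{1+\varepsilon(u+v)(x)},\qquad S(y)=\frac{1-F_*(y)}{1+\varepsilon\int(u+v)\,d\mu_0}.$$
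In rows (a)–(d), $u+v=1$ at some point of $\Omega$, and the quantile there moves by at least $c\varepsilon$. In rows (a), (d), (e) and (f), $\int(u+v)\,d\mu_0\ge c$, so the marginal distribution moves by at least $c\varepsilon$. For row (e), this holds because $\psi_j$ vanishes on $B(x',h_0)$ or on $B(x'',h_0)$.

*Indistinguishability.* Reveal the whole vector $(X,Y,T,C)$ of each selected unit, which can only make estimation easier. The component $\nu$ changes the law of the LTRC sample by $O(nL(\eta))$ in total variation. Since $L(0)=0$, this is less than $1/12$ for small $\eta$.

Apart from that component, one selected unit has density proportional to $1+e_j$ relative to its law under $P_0$, where $e_j=ug$. Selection requires $T\le Y$, so
$$\mathbf E_0e_j^2\lesssim\int u^2d\mu_0\int g^2L\,dF_* .$$
One unlabelled regressor has density proportional to $1+e'_j$. Here $e'_j=0$ in rows (a) and (d), $e'_j=-\varepsilon\psi_j/(1+\varepsilon)$ in row (e), and $e'_j=\varepsilon(u+v)$ otherwise. By the choice of $h$ and $g$,
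$$n\,\mathbf E_0e_j^2+m\int e_j'^{\,2}d\mu_0\lesssim\kappa^2\ell(h).$$
In rows (a) and (f), which have a single alternative, the bound holds with $\ell(h)$ replaced by $1$.

By Lemma 8.4, for small $\kappa$, the law of the data under $P_0$ is within total variation distance $1/3$ of the average of its laws under the alternatives. An estimator with loss less than half the separation, with probability at least $1-\alpha$ under each law, would give a test with both error probabilities at most $1/4$. This is impossible, so each target rate is a lower bound.

One more family gives the bound $\rho(n)$ in $\mathcal P_3$. Take $\mathsf r=\rho(n)$, keep the regressor law equal to $\mu_0$, and use the conditional laws of row (b) with $g=\varepsilon\mathbf 1_{[0,a']}/F_*(a')$. Then
$$e'_j=0,\qquad e_j=\frac{\psi_j\,(g-\varepsilon)}{1+\varepsilon\psi_j},\qquad n\,\mathbf E_0e_j^2\lesssim n\phi(h)\varepsilon^2\lesssim\kappa^2\ell(h).$$
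The means of the $e_j$ have a common sign, because $X$ and $Y$ remain independent after selection under $P_0$. The preceding argument therefore applies. It applies to complete data as well.

Finally, $\mathcal P_3\subset\mathcal P_2\subset\mathcal P_1$, and
$$\rho(n)+\omega(n)+\min\{\sigma(n),\rho(m)\}\asymp\min\{\sigma(n),\ \omega(n)+\rho(k)\}.$$
All six entries follow. ∎

**Proof of Theorem 4.4.** Every law in $\mathcal U$ satisfies A1 with $\tau/4$ in place of $\tau$. If $\mathbb EV(X)<\infty$, apply Lemma 8.2 with $B=\Im$, $s=\sqrt n$ and $t=\log(16/\alpha)$.

If $\mathbb P(V(X)<\infty)>0$, choose $v_0$ such that $B=\{V\le v_0\}$ has positive measure. Throughout $\mathcal U$, the measure of $B$ is bounded below and $\int dF_B/L\le4v_0$. Proposition 4.1, with the single triple $(B,\sqrt n,\log(16/\alpha))$, gives the rate $n^{-1/2}$.

For the converses, let $0<w\le1$ and put
$$f_w=\min(1/w,1/L),\qquad V_w(x)=\int f_w\,dF(\cdot|x).$$
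Then $1\le V_w\uparrow V$ as $w\downarrow0$. Define
$$g=\frac{f_w(Y)}{\mathbb EV_w(X)},\quad\eta_w=\frac1{\mathbb EV_w(X)}\quad\text{in case (i)},$$
$$g=\frac{f_w(Y)}{V_w(X)},\quad\eta_w=\mathbb E\frac1{V_w(X)}\quad\text{in case (ii)}.$$
If the stated condition fails, then $\eta_w\to0$. In both cases,
$$0\le g\le1/w,\qquad\mathbb Eg=1,\qquad\mathbb E[g^2L(Y)]\le\eta_w,\qquad\mathbb E[g\mathbf 1_{\{Y>a\}}]\le\eta_w/c_0 .$$

Fix a small $w$ and put $\varepsilon=\kappa(n\eta_w)^{-1/2}$. For large $n$, the law with density $1-\varepsilon+\varepsilon g$ belongs to $\mathcal U$, and it changes $F(a)$ by at least $\varepsilon\tau/2$. In case (ii) it leaves $\mu$ unchanged, because $\mathbb E[g|X]=1$.

The density of a selected unit is proportional to $1+e$, where $e=\varepsilon g/(1-\varepsilon)$ and $n\mathbf Ee^2\lesssim\kappa^2$. By Lemma 8.4, the lower limit of $\sqrt n$ times the minimax risk is at least $c\,\eta_w^{-1/2}$, with $c$ independent of $w$. Let $w\downarrow0$. ∎

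## 7. Conclusion

When truncation and censoring are independent of $(X,Y)$, an unlabelled sample of regressors allows the correction for truncation to be transferred from one curve to all the others. Woodroofe's condition is then needed at a single curve for the complete-data rate of conditional quantiles, and on a set of positive probability for local root-$n$ estimation of the marginal law. Theorem 4.3 gives the exact order of the loss under weaker tail bounds or with fewer unlabelled curves.

The results have limits. The condition $\pi_*=0$ cannot be tested, by Theorem 4.1(ii), and quantiles below $a_L$ remain unidentified. We have not optimized the numerical constants in the estimators, and we have not studied their behaviour by simulation.

## 8. Appendix

**Lemma 8.1.** *Assume A1, $\mu(B)>0$ and $t\ge1$, and put $\zeta=\{t/(k\mu(B))\}^{1/2}$. With probability at least $1-8e^{-t}$, we have $q^-_{B,t}\le q_B\le q^+_{B,t}$ on $[a,b]$, and also $q^+_{B,t}-q^-_{B,t}\le c\zeta$ there if $\zeta\le1/4$.*

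*Proof.* The Kullback–Leibler divergence dominates the squared Hellinger distance. Hence Chernoff's bound gives, for any binomial variable $U$,
$$P\big(|\sqrt U-\sqrt{EU}|>\sqrt t\big)\le2e^{-t}.$$
Apply this to $n_B$ and to $m_B$.

Among the units in $B$, the count $R_B(y)$ is the number with $T_i<y$ minus the number with $Z_i<y$. For an empirical distribution function based on $l$ observations, the uniform error exceeds $\sqrt{t/(2l)}$ with probability at most $2e^{-t}$ (Massart, 1990). Using this twice, conditionally on $n_B$, we get
$$\sup_y\big|R_B(y)-n_B\,\mathbf P(T<y\le Z\,|\,X\in B)\big|\le\sqrt{2n_Bt}\tag{9}$$
with probability at least $1-4e^{-t}$.

On the intersection of these events, $|n_B-\mathbf En_B|\le2\sqrt{n_Bt}+t$. Consequently
$$\sup_y|R_B(y)-n\mu(B)q_B(y)|\le4\sqrt{n_Bt}+t,\qquad\big|\sqrt{m_B}-\sqrt{m\mu(B)}\big|\le\sqrt t .$$
This proves the inclusion.

Now let $\zeta\le1/4$. Since $\mathbf En_B\le n\mu(B)/\theta$, we have $4\sqrt{n_Bt}+t\lesssim\zeta n\mu(B)$. Both numbers $\sqrt{m_B}\pm\sqrt t$ lie between $(1-2\zeta)\sqrt{m\mu(B)}$ and $(1+2\zeta)\sqrt{m\mu(B)}$. The bound on the width follows from (4). ∎

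**Lemma 8.2.** *Assume A1, $\mu(B)>0$, $s>0$ and $t\ge1$. With probability at least $1-4e^{-t}$, for all $y\le b$,*
$$0\le\Lambda_B(y)-\widehat\Lambda_{B,s,t}(y)\le c\Big\{\int\min\Big(1,\frac s{n\mu(B)L}\Big)dF_B+\frac ts\Big\}.$$

*Proof.* Given which units have $X_i\in B$, these units form an LTRC sample with lifetime distribution $F_B$. Write $R=R_B$, and let $U$ count their observed deaths. In the filtration that records entries, censorings and deaths, but not the values of the regressors, $U$ has compensator $\int R\,d\Lambda_B$ (Andersen et al., 1993, Chapter III).

The process $f=s/(R+s)$ is predictable and bounded. For either sign,
$$\exp\Big\{\pm\int_0^yf\,dU-\int_0^y(e^{\pm f}-1)R\,d\Lambda_B\Big\}$$
is a nonnegative supermartingale starting at $1$. It ever exceeds $e^t$ with probability at most $e^{-t}$.

From $e^f\le1/(1-f)$ and $1-e^{-f}\ge f/(1+f)$, we obtain
$$R(e^f-1)\le s,\qquad R(1-e^{-f})\ge s(1-2f).$$
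Both inequalities also hold when $R=0$. Therefore, with probability at least $1-2e^{-t}$,
$$0\le\Lambda_B(y)-\widehat\Lambda_{B,s,t}(y)\le2\int_0^b\frac s{R+s}\,d\Lambda_B+\frac{2t}s,\qquad y\le b.\tag{10}$$
If $s<8t$, this proves the lemma, because $\Lambda_B(b)\le\log(1/\tau)$.

Suppose that $s\ge8t$. For $u\le b$,
$$R(u)\ge\#\{i:X_i\in B,\ T_i<u,\ Z_i\ge b\}.$$
By A1, the mean $\lambda(u)$ of the right side is at least $c_0\tau n\mu(B)\,\mathbb P(T<u)$. By the quantile transformation, that count is at least $\Gamma(\lambda(u))$, where $\Gamma(v)$ is the number of points in $[0,v)$ among $n$ independent uniform points of $[0,n]$.

For integers $i\ge0$ with $2^is\le n$, Chernoff's bound gives
$$P\big(\Gamma(2^is)<2^{i-1}s\big)\le e^{-2^is/8}\le e^{-2^it}.$$
These probabilities sum to at most $2e^{-t}$. Outside the corresponding events, $R(u)\ge\lambda(u)/4$ whenever $\lambda(u)\ge s$. Hence $s/(R+s)\le\min(1,4s/\lambda)$ on $[0,b]$.

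Insert this in (10). The result follows because $d\Lambda_B\le dF_B/\tau$ on $[0,b]$, and $\mathbb P(T<u)=L(u)$ for $F_B$-almost every $u$. ∎

**Lemma 8.3.** *Let $F_*$ and $a'$ be as in the proof of Theorem 4.3. There is $c_*>0$ with the following property. If $z>0$, $0<\kappa\le1$ and $0<\varepsilon\le c_*\kappa\,\omega(z)$, then some function $g$ vanishing outside $[0,a']$ satisfies*
$$0\le g\le\kappa,\qquad\int g\,dF_*=\varepsilon,\qquad\int g^2L\,dF_*\le\kappa^2/z .$$

*Proof.* Put $g_w=\min(1,w/L)\mathbf 1_{[0,a']}$ and $J(w)=\int g_w\,dF_*$. We have $F_*=(p/2)F_0$ on $[0,a]$, $F_*(a')>F_*(a)$, and $c_0\le L\le1$ beyond $a$. It follows that
$$\int\min(1,w/L)\,dF_0\lesssim J(w).$$
The function $wJ(w)$ increases continuously from $0$ to $\infty$. Choose $w$ with $wJ(w)=1/z$. Then $\omega(z)\le J(w)/c_*$ for a constant $c_*>0$, and
$$\int g_w^2L\,dF_*\le wJ(w)=1/z.$$
Take $g=\varepsilon g_w/J(w)$. ∎

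The last lemma is the standard second moment bound for mixtures; see Tsybakov (2009, Chapter 2).

**Lemma 8.4.** *Let $H_0,H'_0$ be probability measures. For $1\le j\le N$, let $H_j\propto(1+e_j)H_0$ and $H'_j\propto(1+e'_j)H'_0$ be probability measures, with $e_j,e'_j\ge-1/2$. Suppose that $e_je_l=0$ for $j\ne l$ and that the means $\int e_j\,dH_0$ have a common sign, and likewise for the $e'_j$. If*
$$n\int e_j^2\,dH_0+m\int e_j'^{\,2}dH'_0\le\frac{1+\log N}{48}\qquad\text{for all } j,$$
*then the total variation distance between $H_0^{\otimes n}\otimes H_0'^{\otimes m}$ and $N^{-1}\sum_jH_j^{\otimes n}\otimes H_j'^{\otimes m}$ is at most $1/4$.*

*Proof.* Write $\bar e_j=\int e_j\,dH_0$. For $j\ne l$,
$$\int\frac{dH_j}{dH_0}\frac{dH_l}{dH_0}\,dH_0=1-\frac{\bar e_j\bar e_l}{(1+\bar e_j)(1+\bar e_l)}\le1 .$$
For $j=l$, the integral is at most $1+4\int e_j^2\,dH_0$. The same holds for the primed measures. The chi-square divergence of the mixture is therefore at most
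$$\frac{(eN)^{1/12}-1}{N}\le\frac e{12}<\frac14 .$$
The total variation distance is at most half its square root. ∎
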